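# The Exact Worst-Case Rate of Trust Region Iterative Proportional Fitting for Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust region iterative proportional fitting (TR-IPF) approximates a Schrödinger bridge by updates of Kullback-Leibler size at most $\varepsilon$. Its known guarantee is of order $1/(I\sqrt\varepsilon)$ after $I$ iterations. That guarantee holds only at leading order in $\varepsilon$, and it assumes an active constraint and a variance bound along the entire run. We remove these restrictions and prove that the terminal KL error is at most $(1-\varepsilon I/D)_+^I F_0+2D/I$, where $F_0$ is the initial error and $D$ is the divergence of the bridge from the initialization. We then determine the worst-case error exactly, for every radius and every number of iterations. It lies within a factor of two of this bound, capped at $F_0$, and it is approached by smooth one-dimensional problems with a Brownian reference. We also show that the adaptive step sizes always tend to one.

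## 1 Introduction

A Schrödinger bridge sampler draws from a density $p_{\rm target}\propto e^{-\mathcal E}$ by steering a diffusion started at a prior $p_{\rm prior}$. The bridge is usually computed by iterative proportional fitting (IPF), whose updates can be too large to learn from samples. Koshizuka, Blessing, Zimmer, Pokutta and Richter [1] therefore confine each update to a KL ball of radius $\varepsilon$. They call the resulting iteration on path measures TR-IPF.

Let $F_i$ be the KL divergence of the $i$-th terminal marginal from the target, and let $D$ be the divergence of the bridge from the initial path measure. The convergence result in [1, Section 3.2] assumes that the constraint is active at every step and that all log-weights have variance at most $M$. At leading order for small $\varepsilon$, it gives step sizes $\gamma_i$ and errors with

$$
\gamma_i\gtrsim\sqrt{2\varepsilon/M},\qquad F_I\lesssim\frac{D\sqrt M}{I\sqrt{2\varepsilon}}. \tag{1}
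$$

Classical IPF satisfies $F_I\le D/I$ [2]. Thus (1) suggests that the trust region multiplies the number of iterations by $\sqrt{M/(2\varepsilon)}$, a factor that is unknown before the run. We show that its cost is in fact additive, and we compute it. Our contributions are the following.

1. For every $\varepsilon>0$, without variance or activity assumptions, we prove
$$
F_I\le e^{-\varepsilon I^2/D}F_0+\frac{2D}{I}.
$$
For $I\ge D/\varepsilon$, the IPF bound $F_I\le D/I$ holds without any loss. Moreover, $\sum_i(1-\gamma_i)<\infty$ (Proposition 3).
2. We identify the worst-case error of TR-IPF exactly, as the value of an explicit problem in $I+1$ real variables (Proposition 4). We evaluate it in closed form up to a factor of two (Proposition 2).
3. Under the variance assumption of [1], we prove a non-asymptotic version of (1) with the same leading constant. We also show that its $M$-dependent part decays like a Gaussian in $I$ (Proposition 5).

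### 1.1 Related work

The rate $D/I$ for IPF is due to Léger [2]. The mirror descent interpretation was developed further in [3] and extended to general step sizes in [4]. Faster rates are known for unit steps under additional assumptions on the cost and the marginals, or on finite spaces; see, e.g., [5, 6, 7]. These results do not cover steps selected by a trust region. Path space trust regions with a fixed target appear in [8], and tempering is related to mirror descent in [9]. To our knowledge, (1) is the only earlier rate for TR-IPF.

Our upper bound uses an idea from two other settings. Štefankovič, Vempala and Vigoda [10, Lemma 4.3] bound the length of adaptive cooling schedules by trading the decrease of a log-partition function against the relative decrease of its derivative. For the Euclidean ball-proximal method [11], Richtárik and Li [12, Theorems 3.3 and 3.4] eliminate the multiplier between a distance inequality and a descent inequality. Convexity then gives the factor $\exp(-2I^2t^2/R^2)$ for radius $t$ and initial distance $R$. We follow this pattern.

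TR-IPF, however, minimizes a moving surrogate of the objective over an asymmetric KL ball, and the answer is different. Substituting $\varepsilon=t^2/2$ and $D=R^2/2$ would suggest the factor $\exp(-2\varepsilon I^2/D)$, which our lower bound rules out. The description of a worst case by a finite program is in the spirit of performance estimation [13].

## 2 Schrödinger bridges

Write $\mu=p_{\rm prior}$ and $\nu=p_{\rm target}$. Let $\mathcal A$ be the set of probability measures $\mathbb P$ on $C([0,T],\mathbb R^d)$ with $\mathbb P_0=\mu$. Subscripts on path measures denote time marginals, and superscripts denote iterates.

We fix an initialization $\mathbb P^0\in\mathcal A$ whose terminal marginal has the same null sets as $\nu$. This holds when both have positive densities. We also fix $\mathbb P^*\in\mathcal A$ and $D\in(0,\infty)$ with

$$
\mathbb P^*_T=\nu,\qquad D_{\rm KL}(\mathbb P^*|\mathbb P^0)\le D. \tag{2}
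$$

If $\mathbb P^0$ is the reference process, the best choice of $\mathbb P^*$ is the Schrödinger bridge, and $D$ can be taken to be its control cost. We make no other standing assumptions.

### 2.1 Iterative proportional fitting with a trust region

Given $\mathbb P^i$, put $\nu_i=\mathbb P^i_T$. The backward half-step is $\mathbb Q^i=w_i\mathbb P^i$ with $w_i=\frac{d\nu}{d\nu_i}(X_T)$. TR-IPF [1] continues with

$$
\mathbb P^{i+1}=\operatorname*{arg\,min}_{\mathbb P\in\mathcal A}\big\{D_{\rm KL}(\mathbb P|\mathbb Q^i):\ D_{\rm KL}(\mathbb P|\mathbb P^i)\le\varepsilon\big\}. \tag{3}
$$

The solution has the form

$$
\frac{d\mathbb P^{i+1}}{d\mathbb P^i}=\frac{w_i^{\gamma_i}}{\mathbb E_{\mathbb P^i}[w_i^{\gamma_i}\mid X_0]},
$$

where $\gamma_i\in(0,1]$ is the largest step size that respects the constraint. Lemma 6 verifies this under our assumptions. We track the quantities

$$
F_i=D_{\rm KL}(\nu_i|\nu),\qquad D_i=D_{\rm KL}(\mathbb P^*|\mathbb P^i).
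$$

Since $\mathbb P^*_T=\nu$, the error $F_i$ is the optimality gap considered in [1].

## 3 Convergence of TR-IPF

We replace the small-step expansion behind (1) by two inequalities that hold for every radius. All proofs are in Appendix A.

**Proposition 1 (One-step inequalities).** *For every $i\ge0$,*

$$
\gamma_iF_{i+1}+(1-\gamma_i)\varepsilon+D_{\rm KL}(\mathbb P^i|\mathbb P^{i+1})\le\gamma_iF_i, \tag{4}
$$

$$
\gamma_iF_{i+1}+(1-\gamma_i)\varepsilon\le D_i-D_{i+1}. \tag{5}
$$

By (4), a small step size forces a large decrease of the error. By (5), a large step size taken at a large error uses up much of the budget $D$. To eliminate the step size, define for $f\ge f'\ge0$

$$
c(f,f'):=\min_{\frac{\varepsilon}{f-f'+\varepsilon}\le\gamma\le1}\big\{\gamma f'+(1-\gamma)\varepsilon\big\}
=\min\Big\{f',\ \frac{\varepsilon f}{f-f'+\varepsilon}\Big\}. \tag{6}
$$

The last minimum equals its first entry if $f'\le\varepsilon$ and its second entry if $f'\ge\varepsilon$. For $I\ge1$ and $0\le\bar F<\infty$, set

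$$
W_I(D,\bar F):=\max\Big\{f_I:\ \bar F\ge f_0\ge\dots\ge f_I\ge0,\ \ \sum_{i<I}c(f_i,f_{i+1})\le D\Big\}. \tag{7}
$$

**Proposition 2 (Closed-form estimates).** *Let $\rho=(1-\varepsilon I/D)_+^I$, so that $\rho\le e^{-\varepsilon I^2/D}$. Then*

$$
\min\Big\{\bar F,\ \rho\bar F+(1-\rho)\frac DI\Big\}\le W_I(D,\bar F)\le\min\Big\{\bar F,\ \rho\bar F+2(1-\rho)\frac DI\Big\}. \tag{8}
$$

*The factor $2$ cannot be replaced by a smaller universal constant. For $I\ge D/\varepsilon$, we have $W_I(D,\bar F)=\min\{\bar F,D/I\}$.*

The next two propositions form our main result.

**Proposition 3 (Non-asymptotic convergence of TR-IPF).** *Let $\varepsilon>0$. The errors $F_i$ are nonincreasing, and $F_I\le D/I$ for all $I\ge D/\varepsilon$, even if $F_0=\infty$. If $F_0<\infty$, then for all $I\ge1$,*

$$
F_I\le W_I(D,F_0)\le\Big(1-\frac{\varepsilon I}{D}\Big)_+^IF_0+\frac{2D}{I}. \tag{9}
$$

*In all cases, the step sizes satisfy*

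$$
\sum_{i=0}^\infty(1-\gamma_i)\le N:=\min\Big\{\frac D\varepsilon,\ \sqrt{\frac D\varepsilon\log\Big(1+\frac{F_0}{\varepsilon}\Big)}\Big\}. \tag{10}
$$

**Proposition 4 (Exact worst case).** *For all $\varepsilon,D,\bar F\in(0,\infty)$ and $I\ge1$, the supremum of $F_I$ over all problems with (2) and $F_0\le\bar F$ equals $W_I(D,\bar F)$. The supremum is unchanged if we require that $d=T=1$, that $\mathbb P^0$ is an uncontrolled Brownian motion, that the prior is a mixture of two Gaussians, and that $\mathcal E$ is smooth.*

### 3.1 Speed and stagnation

**Speed.** Suppose that $F_0\le\bar F$ and $0<\eta\le\bar F/2$. By (9), we have $F_I\le\eta$ as soon as

$$
I\ge\max\Big\{\frac{4D}{\eta},\ \min\Big\{\frac D\varepsilon,\sqrt{\frac D\varepsilon\log\frac{2\bar F}{\eta}}\Big\}\Big\}. \tag{11}
$$

Up to the logarithm, the product $\eta^{-1}\varepsilon^{-1/2}$ required by (1) has become a maximum.

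A quarter of this number of iterations is necessary in the worst case. Indeed, $W_I(D,\bar F)\le\eta$ and (8) force $D/I\le\eta$ and $\rho\le\eta/\bar F$. Either $I\ge D/(2\varepsilon)$, or $\rho\ge e^{-2\varepsilon I^2/D}$ and hence $4\varepsilon I^2/D\ge\log(2\bar F/\eta)$.

**Stagnation.** The authors of [1] observe that learned updates can stall when the step sizes become very small. By (10), the exact iteration always has $\gamma_i\to1$, and at most $2N$ of its steps have $\gamma_i\le1/2$.

Propositions 1 and 3 remain valid if each $\gamma_i$ is replaced by any larger value in $(0,1]$. They therefore also cover variable radii $\varepsilon_i\ge\varepsilon$ and the step size floor used in [1].

**Bounded variance.** Since (9) involves $F_0$ rather than $M$, we also give a statement in the parameters of (1).

**Proposition 5 (Convergence under bounded variance).** *Let $\varepsilon<1$ and $\operatorname{Var}_{\mathbb P^i}(\log w_i)\le M$ for $0\le i\le I$. With $\zeta=\varepsilon I^2/D$, we have*

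$$
\min_{i<I}\gamma_i\ge\underline\gamma:=\frac{1-\varepsilon}{\sqrt{M/(2\varepsilon)}+4/3},
\qquad
F_I\le\frac DI\min\Big\{\frac1{\underline\gamma},\ 2+\frac1{\underline\gamma}\,\frac{\zeta}{e^\zeta-1}\Big\}.
$$

For fixed $M>0$, we have $\underline\gamma\sim\sqrt{2\varepsilon/M}$ as $\varepsilon\to0$. The first entry of the minimum therefore yields (1). The second multiplies that bound by $\zeta/(e^\zeta-1)$, at the price of a term that depends on neither $M$ nor $\varepsilon$.

## 4 Conclusion and limitations

We have determined the worst-case terminal error of TR-IPF for every radius and horizon. Up to constants, the trust region adds at most $\sqrt{(D/\varepsilon)\log(2F_0/\eta)}$ iterations to the $D/\eta$ iterations of IPF.

As in [1], the analysis assumes exact updates. It does not cover sampling or regression errors, and it does not bound the variance of the importance weights. The hard instances depend on $I$ and have bimodal priors, so a fixed problem or a more regular class may admit faster rates.

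## A Proofs

### A.1 Auxiliary results

The identities below are standard in the mirror descent view of IPF [1, 3, 4]. We prove them to confirm that they need no further integrability. We use the convention $0\cdot\infty=0$.

**Lemma 6 (The trust region step).** *Let $\mathbb P\in\mathcal A$ satisfy $\mathbb P_T\sim\nu$ and $D_{\rm KL}(\mathbb P^*|\mathbb P)<\infty$. Put $w=\frac{d\nu}{d\mathbb P_T}(X_T)$ and $\mathbb Q=w\mathbb P$. For $\gamma\in[0,1]$, define*

$$
Z_\gamma=\mathbb E_{\mathbb P}[w^\gamma|X_0],\quad \mathbb P^{[\gamma]}=\frac{w^\gamma}{Z_\gamma}\mathbb P,\quad s(\gamma)=-\mathbb E_\mu\log Z_\gamma,\quad k(\gamma)=D_{\rm KL}(\mathbb P^{[\gamma]}|\mathbb P).
$$

*Then $s(\gamma)$ is finite, and for all $\mathbb M\in\mathcal A$,*

$$
D_{\rm KL}(\mathbb P^*|\mathbb P)-D_{\rm KL}(\mathbb P^*|\mathbb P^{[\gamma]})=\gamma D_{\rm KL}(\nu|\mathbb P_T)+s(\gamma), \tag{12}
$$

$$
\gamma D_{\rm KL}(\mathbb M|\mathbb Q)+(1-\gamma)D_{\rm KL}(\mathbb M|\mathbb P)=D_{\rm KL}(\mathbb M|\mathbb P^{[\gamma]})+s(\gamma). \tag{13}
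$$

*The function $k:[0,1]\to[0,\infty]$ is continuous, vanishes at $0$, and is either strictly increasing or identically zero. Problem (3) at $\mathbb P$ has the unique solution $\mathbb P^{[\gamma]}$, where $\gamma=\max\{t\in[0,1]:k(t)\le\varepsilon\}>0$.*

*Proof.* We have $Z_\gamma>0$ and $\mathbb E_\mu Z_\gamma\le1$, so $(\log Z_\gamma)_+$ is integrable. Data processing gives $D_{\rm KL}(\nu|\mathbb P_T)<\infty$, so $\log w\in L^1(\mathbb P^*)$. Consider

$$
\log\frac{d\mathbb P^*}{d\mathbb P^{[\gamma]}}=\log\frac{d\mathbb P^*}{d\mathbb P}-\gamma\log w+\log Z_\gamma.
$$

The left side is a log-likelihood ratio, so its negative part is $\mathbb P^*$-integrable. Hence $\log Z_\gamma\in L^1(\mu)$, and integration gives (12). For $\mathbb M\ll\mathbb P$, we obtain (13) by integrating

$$
\gamma\log\frac{d\mathbb M}{d\mathbb Q}+(1-\gamma)\log\frac{d\mathbb M}{d\mathbb P}=\log\frac{d\mathbb M}{d\mathbb P^{[\gamma]}}-\log Z_\gamma.
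$$

For other $\mathbb M$, both sides of (13) are infinite. The choice $\mathbb M=\mathbb P^{[\gamma]}$ shows that $k$ is finite on $[0,1)$.

Conditionally on $X_0$, the divergence of $\mathbb P^{[\gamma]}$ from $\mathbb P$ is $Z_\gamma^{-1}\mathbb E_{\mathbb P}[w^\gamma\log w^\gamma|X_0]-\log Z_\gamma$. On $(0,1)$ this has derivative $\gamma\operatorname{Var}_{\mathbb P^{[\gamma]}}(\log w|X_0)$. It is continuous at $0$ by dominated convergence. It is continuous at $1$ by monotone convergence on $\{w>1\}$ and bounded convergence on the complement. Tonelli's theorem gives

$$
k(\gamma)=\int_0^\gamma t\,\mathbb E_\mu\big[\operatorname{Var}_{\mathbb P^{[t]}}(\log w|X_0)\big]\,dt.
$$

All $\mathbb P^{[t]}$ have the same null sets, so the integrand is either positive throughout $(0,1)$ or identically zero. This proves the claims about $k$.

Finally, the chosen $\gamma$ satisfies $(1-\gamma)k(\gamma)=(1-\gamma)\varepsilon$. Applying (13) to a feasible $\mathbb M$ and to $\mathbb P^{[\gamma]}$ yields

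$$
\gamma D_{\rm KL}(\mathbb M|\mathbb Q)\ge\gamma D_{\rm KL}(\mathbb P^{[\gamma]}|\mathbb Q)+D_{\rm KL}(\mathbb M|\mathbb P^{[\gamma]}),
$$

where the first term on the right is finite. This proves optimality and uniqueness. ∎

The hypotheses of the lemma pass from $\mathbb P$ to $\mathbb P^{[\gamma]}$, so it applies to every iterate. We write $s_i$ and $k_i$ for the functions associated with $\mathbb P^i$.

### A.2 Proofs of Propositions 1–3

**Proof of Proposition 1.** Take $\mathbb M=\mathbb P^{i+1}$ in (13). Since $\mathbb Q^i_T=\nu$, data processing gives

$$
s_i(\gamma_i)\ge\gamma_iF_{i+1}+(1-\gamma_i)k_i(\gamma_i)\ge\gamma_iF_{i+1}+(1-\gamma_i)\varepsilon.
$$

Now (5) follows from (12). For (4), take $\mathbb M=\mathbb P^i$ in (13) and use $D_{\rm KL}(\mathbb P^i|\mathbb Q^i)=F_i$. We only used that $\gamma_i=1$ or $k_i(\gamma_i)\ge\varepsilon$, which remains true for larger step sizes. ∎

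**Proof of Proposition 2.** Write $\delta=D/I$. For a feasible sequence in (7), write $c_i=c(f_i,f_{i+1})$.

*Part 1: The case $\delta\le\varepsilon$.* If $f_I>\delta$, the first formula in (6) gives $c_i>\delta$ for all $i$, which is impossible. The constant sequence $\min\{\bar F,\delta\}$ is feasible. Hence $W_I=\min\{\bar F,\delta\}$. From now on, assume $\delta>\varepsilon$.

*Part 2: Upper bound.* If $f_I\le2\delta$, then $f_I\le\rho\bar F+2(1-\rho)\delta$ is immediate. Otherwise all $f_i$ exceed $2\delta$, and (6) gives $c_i>\varepsilon$ and $f_{i+1}=(1-\varepsilon/c_i)f_i+\varepsilon$. Equivalently,

$$
f_{i+1}-2\delta=\Big(1-\frac\varepsilon{c_i}\Big)(f_i-2\delta)+\varepsilon\Big(1-\frac{2\delta}{c_i}\Big). \tag{14}
$$

The function $\chi(t)=-\log(1-\varepsilon/t)$ is convex and decreasing on $(\varepsilon,\infty)$. We claim that

$$
\log\frac{f_i-2\delta}{f_{i+1}-2\delta}\ge\chi(\delta)+\chi'(\delta)(c_i-\delta). \tag{15}
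$$

If $c_i\le2\delta$, the left side is at least $\chi(c_i)$ by (14), and convexity gives (15). If $c_i>2\delta$, put $\theta=\varepsilon/\delta$. The right side is then at most

$$
\chi(\delta)+\delta\chi'(\delta)=-\log(1-\theta)-\frac\theta{1-\theta}\le0,
$$

while the left side is nonnegative. Summing (15) and using $\sum_ic_i\le I\delta$ gives $f_I-2\delta\le\rho(f_0-2\delta)$.

*Part 3: Lower bound.* If $\bar F\le\delta$, use the constant sequence $\bar F$. Otherwise take $f_i=\delta+(1-\varepsilon/\delta)^i(\bar F-\delta)$. Then $f_i-f_{i+1}+\varepsilon=\varepsilon f_i/\delta$, so $c_i\le\delta$ and the sequence is feasible.

*Part 4: Optimality of the factor 2.* Fix $C\in(1,2)$ and $p\in(0,2-C)$, so that $(1-p)^2<1-Cp$. Let $D=\varepsilon I^{3/2}$ with $I\to\infty$. Put $n=\lceil(1-p)I\rceil$, $\kappa=(1-Cp)D/n$, and

$$
f_i=C\delta\,(1-\varepsilon/\kappa)^{-(n-i)_+},\qquad \bar F=f_0.
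$$

The first $n$ steps cost at most $\kappa$ each, and the others cost $C\delta$ each. The sequence is therefore feasible, and $W_I\ge C\delta$. On the other hand,

$$
\log\frac{\rho\bar F}{C\delta}=\Big(\frac{(1-p)^2}{1-Cp}-1+o(1)\Big)\sqrt I\longrightarrow-\infty.
$$

So the factor in (8) must be at least $C$. Let $C\uparrow2$. ∎

**Proof of Proposition 3.** By (4), the errors are nonincreasing, and by (5), $F_1<\infty$. If $D/I\le\varepsilon$ and $F_I>D/I$, then (5) gives $D_i-D_{i+1}>D/I$ for all $i<I$. This contradicts $D_0\le D$. Summing (5) also gives $\sum_i(1-\gamma_i)\le D/\varepsilon$.

Now let $F_0<\infty$. By (4), $\gamma_i\ge\varepsilon/(F_i-F_{i+1}+\varepsilon)$. Thus (5) and (6) imply $c(F_i,F_{i+1})\le D_i-D_{i+1}$. The sequence $(F_i)$ is feasible in (7), and (9) follows from Proposition 2.

For the second bound in (10), note that (4) gives $F_i+\varepsilon\ge F_{i+1}+\varepsilon/\gamma_i$. Using $\log t\ge1-1/t$ and (5), we obtain

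$$
\log\frac{F_i+\varepsilon}{F_{i+1}+\varepsilon}\ge\frac{(1-\gamma_i)\varepsilon}{\gamma_iF_{i+1}+\varepsilon},
\qquad
D_i-D_{i+1}\ge(1-\gamma_i)(\gamma_iF_{i+1}+\varepsilon).
$$

The product of the right sides is $\varepsilon(1-\gamma_i)^2$. The left sides sum to at most $\log(1+F_0/\varepsilon)$ and $D$, respectively. The Cauchy-Schwarz inequality completes the proof. ∎

### A.3 Proof of Proposition 4

Proposition 3 gives the upper bound. For the lower bound, we trap a fraction $1/K$ of the trajectories in a region of exponentially small target mass. The trap consists of $I+1$ cells, arranged so that each constrained step advances by only one cell. The main mode is placed just too far away to be reached in $I$ steps.

**Part 1: Parameters.** Let $W=W_I(D,\bar F)>0$ and $\eta\in(0,W)$. We can choose $\varepsilon'>\varepsilon$, $D'<D$, and a sequence

$$
\bar F>f_0\ge\dots\ge f_I>W-\eta
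$$

that is either constant or strictly decreasing, such that

$$
g_i:=\frac{\varepsilon'}{f_i-f_{i+1}+\varepsilon'}\quad\text{and}\quad\tau_i:=\sum_{j<i}g_jf_j\quad\text{satisfy}\quad\tau_I<D'. \tag{16}
$$

If $W\le\varepsilon$, then (6) gives $IW\le D$, and a constant sequence slightly below $W$ works. If $W>\varepsilon$, a maximizer in (7) satisfies $\sum_i\varepsilon f_i/(f_i-f_{i+1}+\varepsilon)\le D$. Multiplying the sequence by a factor slightly below one strictly decreases this sum. By continuity, we can then make the sequence strictly decreasing and increase $\varepsilon$ slightly.

Define $b_0=0$ and $b_{i+1}=(1-g_i)b_i+g_i$. In the constant case, put $r_j=0$ for all $j$. In the strictly decreasing case, we have $0=b_0<\dots<b_I<1$, and we put

$$
r_0=0,\qquad r_{j+1}=r_j+\frac{b_{j+1}}{1-b_{j+1}}(f_j-f_{j+1}).
$$

For $b\in[0,1]$ and $0\le j\le I$, let

$$
L_j(b)=(1-b)r_j+bf_j,\qquad L=\min_jL_j,\qquad\Gamma_j=L_j-L.
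$$

In the constant case, all $\Gamma_j$ vanish. In the strictly decreasing case,

$$
L_{j+1}(b)-L_j(b)=(f_j-f_{j+1})\frac{b_{j+1}-b}{1-b_{j+1}}.
$$

In that case, for $i<I$, the unique minimizing index is $i$ just below $b_{i+1}$ and $i+1$ just above it, and

$$
\Gamma_i(b_i)=0,\qquad\Gamma_{i+1}(b_i)=(f_i-f_{i+1})\frac{g_i}{1-g_i}=\varepsilon'. \tag{17}
$$

In both cases $L=L_i$ on $[b_i,b_{i+1}]$. Since $L_i$ is affine and $L_i(1)=f_i$,

$$
L(b_{i+1})=(1-g_i)L(b_i)+g_if_i. \tag{18}
$$

**Part 2: The instance.** In Parts 2–4, all limits are taken as $K\to\infty$ with the parameters above fixed. Let $\phi$ be the standard normal density, and set

$$
R=\sqrt{2KD'},\qquad\alpha=K^{1/4},\qquad\mu=K^{-1}\delta_0+(1-K^{-1})\delta_R.
$$

Let $\mathbb P^0$ be Brownian motion on $[0,1]$ started from $\mu$. Divide the line into

$$
A=(-\infty,\alpha],\qquad B=(\alpha,R-\alpha),\qquad S=[R-\alpha,\infty).
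$$

Split $A$ from left to right into intervals $A_0,\dots,A_I$ whose masses $q_j=\int_{A_j}\phi$ are proportional to $e^{-Kr_j}$. Then $q_j\le e^{-Kr_j}$ and $\log q_j=-Kr_j+O(1)$. Fix $H>\max\{2D'/g_0,\ \max_j|f_j-r_j|\}$ and define

$$
U=K(f_j-r_j)\ \text{on }A_j,\qquad U=KH\ \text{on }B,\qquad U=0\ \text{on }S,\qquad\nu=\mathcal Z^{-1}e^{-U}\nu_0,
$$

where $\mathcal Z$ normalizes $\nu$.

The iterates have the form $\mathbb P^i=\frac{\varphi_i(X_1)}{z_i(X_0)}\mathbb P^0$, with $\varphi_0=1$. Their terminal marginals are $\nu_i=\varphi_ih_i\nu_0$, where

$$
z_i(x)=\int\varphi_i(y)\phi(y-x)\,dy,\qquad h_i(y)=\mathbb E_{\mathbb P^0}[1/z_i(X_0)\mid X_1=y].
$$

A trial step of size $\gamma$ replaces $\varphi_i$ by

$$
\varphi=\varphi_i^{1-\gamma}\,(e^{-U}/h_i)^\gamma, \tag{19}
$$

and we denote its normalizer by $z$. Since $\|\log h_i\|_\infty\le\|\log\varphi_i\|_\infty$, induction gives

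$$
\|\log\varphi_i\|_\infty\le iKH,\qquad\|\log\varphi\|_\infty\le(i+1)KH. \tag{20}
$$

Let $\Lambda(y)=\log(\phi(y-R)/\phi(y))=Ry-R^2/2$. Because $R\alpha=o(K)$,

$$
\Lambda\le-KD'+o(K)\ \text{on }A,\qquad\Lambda\ge KD'-o(K)\ \text{on }S. \tag{21}
$$

**Part 3: The iterates.** Put $m_i=\tau_i-L(b_i)$. We prove by induction on $i\le I$ that, uniformly on the indicated sets,

$$
\begin{aligned}
&K^{-1}\log\varphi_i\to-b_i(f_j-r_j)-m_i&&\text{on }A_j,\\
&K^{-1}\log\varphi_i\le-b_iH+o(1)&&\text{on }B,\\
&\log\varphi_i\to0&&\text{on }S,\\
&K^{-1}\log z_i(0)\to-\tau_i,\qquad z_i(R)\to1.
\end{aligned} \tag{22}
$$

This holds for $i=0$. Assume it for some $i<I$.

Under $\mathbb P^0$, the odds of $X_0=R$ against $X_0=0$ given $X_1=y$ are $(K-1)e^{\Lambda(y)}$. Using (21) and $0\le\tau_i<D'$, we get, again uniformly,

$$
K^{-1}\log h_i\to\tau_i\ \text{on }A,\qquad K^{-1}\log h_i\ge-o(1)\ \text{on }B,\qquad h_i\to1\ \text{on }S.
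$$

Consider trial step sizes $\gamma=\gamma(K)\to g\in[g_i/2,1]$, and put

$$
b=(1-g)b_i+g\ge g_0/2,\qquad m=(1-g)m_i+g\tau_i.
$$

By (19), the first three lines of (22) hold for $\varphi$ with $(b,m)$ in place of $(b_i,m_i)$. At $g=g_i$, identity (18) gives $m+L(b)=\tau_{i+1}\in(0,D')$. We restrict $g$ to a neighborhood of $g_i$ on which $0<m+L(b)<D'$.

*Trajectories from $0$.* The cell $A_j$ contributes $e^{-K(m+L_j(b))+o(K)}$ to $z(0)$. The set $B$ contributes at most $e^{-KD'}$ for large $K$, since $bH>D'$. The set $S$ contributes at most $(1+o(1))e^{-(R-\alpha)^2/2}=e^{-KD'+o(K)}$. Hence

$$
K^{-1}\log z(0)\to-m-L(b).
$$

It also follows that, given $X_0=0$, the trial law of $X_1$ concentrates on the cells with $\Gamma_j(b)=0$.

*Trajectories from $R$.* The set $A$ contributes at most $z(0)\sup_Ae^\Lambda$ to $z(R)$, and $B$ contributes at most $\sup_B\varphi$. Both are exponentially small in $K$. The contribution of $S$ tends to one. Hence $z(R)\to1$, and given $X_0=R$, the trial probability of $X_1\notin S$ is exponentially small.

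*The step size.* The divergence $k_i(\gamma)$ is the expectation, under the trial measure, of

$$
Y=\log\frac{\varphi(X_1)\,z_i(X_0)}{z(X_0)\,\varphi_i(X_1)}.
$$

By (20), $|Y|=O(K)$ uniformly. On $\{X_0=R,X_1\in S\}$ we have $Y\to0$ uniformly, so the trajectories from $R$ contribute $o(1)$. On $\{X_0=0,X_1\in A_j\}$ we have $Y/K\to\Gamma_j(b_i)-\Gamma_j(b)$ uniformly, and the event $X_0=0$ has probability $1/K$.

In the constant case, this gives $k_i(1)\to0$, so $\gamma_i=1=g_i$ for large $K$. In the strictly decreasing case, (17) gives

$$
k_i(g)\to0\ \text{ for }g\text{ slightly below }g_i,\qquad k_i(g)\to\varepsilon'>\varepsilon\ \text{ for }g\text{ slightly above }g_i.
$$

Since $k_i$ is monotone, $\gamma_i\to g_i$. In both cases we may therefore apply the preceding estimates with $\gamma=\gamma_i$. This proves (22) for $i+1$. At the last step, it also gives

$$
\nu_I(A)\ge(1-o(1))/K. \tag{23}
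$$

**Part 4: The divergences.** By (21), the density of $\nu_0$ is $(1+o(1))K^{-1}\phi$ on $A$ and $(1+o(1))\phi(\cdot-R)$ on $S$, uniformly. Also $\nu_0(B)\le e^{-\alpha^2/2}$. It follows that

$$
\mathcal Z\to1,\qquad\nu(A)=O(K^{-1}e^{-Kf_I}),\qquad\nu(B)=O(e^{-KH}).
$$

The initial error satisfies

$$
F_0=\int U\,d\nu_0+\log\mathcal Z=\sum_jq_j(f_j-r_j)+o(1)\to f_0.
$$

For the final error, use $D_{\rm KL}(\nu_I|\nu)\ge\int G\,d\nu_I-\log\int e^Gd\nu$ with $G=Kf_I\mathbf 1_A$. By (23),

$$
F_I\ge Kf_I\,\nu_I(A)-\log\big(1+e^{Kf_I}\nu(A)\big)\ge f_I-o(1).
$$

Let $\mathbb P^*$ have endpoint law $\mu\otimes\nu$ and Brownian bridges in between. Then

$$
D_{\rm KL}(\mathbb P^*|\mathbb P^0)=D_{\rm KL}\big(\nu|\mathcal N(R,1)\big)+K^{-1}\int\Lambda\,d\nu.
$$

The integral $\int_{A\cup B}(1+|y|)\,d\nu$ is exponentially small. Indeed, $U=Kf_0$ on the unbounded cell $A_0$, and $|y|\le R$ on the rest of $A\cup B$ for large $K$. Both $\Lambda$ and $\log(d\nu/d\mathcal N(R,1))$ are $O(K(1+|y|))$, so $A\cup B$ is negligible in both terms. On $S$, the density of $\nu$ is $(1+o(1))\phi(\cdot-R)$ uniformly. Hence the first term tends to $0$ and the second to $R^2/(2K)=D'$.

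For a sufficiently large $K$, which we now fix, we conclude that

$$
F_0<\bar F,\qquad D_{\rm KL}(\mathbb P^*|\mathbb P^0)<D,\qquad F_I>W-\eta. \tag{24}
$$

**Part 5: Smoothing.** Let $\mu^n$ and $U^n$ be the convolutions of $\mu$ and $U$ with $\mathcal N(0,1/n)$. Put $\nu_0^n=\mu^n*\phi$ and $\nu^n\propto e^{-U^n}\nu_0^n$. The prior $\mu^n$ is a mixture of two Gaussians, and the energy $U^n-\log\nu_0^n$ is smooth. We have $|U^n|\le KH$, $U^n\to U$ almost everywhere, and $\nu_0^n\to\nu_0$ pointwise and in $L^1$. Formulas (19) and (20) hold for each $n$.

Suppose that $\varphi_i^n\to\varphi_i$ almost everywhere, as is true for $i=0$. By (20) and dominated convergence, $z_i^n\to z_i$ locally uniformly and $h_i^n\to h_i$ pointwise. For each $\gamma$, the trial potentials and their normalizers then converge in the same way, so $k_i^n(\gamma)\to k_i(\gamma)$. Lemma 6 gives $k_i(\gamma)<\varepsilon$ for $\gamma<\gamma_i$ and $k_i(\gamma)>\varepsilon$ for $\gamma_i<\gamma\le1$. Hence $\gamma_i^n\to\gamma_i$, and $\varphi_{i+1}^n\to\varphi_{i+1}$ almost everywhere.

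Bounded convergence in

$$
F_i=\int\varphi_ih_i\big(\log(\varphi_ih_i)+U\big)\,d\nu_0+\log\mathcal Z
$$

now gives $F_i^n\to F_i$ for all $i\le I$. The divergence of the product coupling equals

$$
\int\nu^n\log\nu^n\,dy+\tfrac12\log(2\pi)+\tfrac12\iint|x-y|^2\,\mu^n(dx)\,\nu^n(dy).
$$

It converges to its unsmoothed value by dominated convergence, since $\nu^n(y)\le Ce^{-y^2/8}$ uniformly in $n$. Thus (24) persists for large $n$. Replacing $\mathbb P^*$ by the Schrödinger bridge can only decrease its divergence from $\mathbb P^0$. Letting $\eta\downarrow0$ completes the proof. ∎

### A.4 Proof of Proposition 5

**Part 1: The decrease in one step.** Fix $i<I$. We identify $\nu_i$, $\nu_{i+1}$ and $\nu$ with their densities relative to a common measure. The variance assumption implies that $F_i$ and $F_{i+1}$ are finite. Put

$$
\Delta=F_i-F_{i+1}\ge0,\qquad\bar\nu=\frac{\nu_i+2\nu_{i+1}}3,\qquad\xi=\frac{\nu_{i+1}-\nu_i}{\bar\nu},\qquad J=\int\xi^2\bar\nu.
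$$

We use the elementary inequality from the classical proof of Pinsker's inequality [14],

$$
(2t+4)(t\log t-t+1)\ge3(t-1)^2,\qquad t>0.
$$

It holds because the difference of the two sides has a double zero at $1$ and second derivative $4(\log t+1/t-1)\ge0$. Apply it with $t=\nu_i/\nu_{i+1}$ and with $t=\nu_{i+1}/\nu_i$, using $2\nu_i+\nu_{i+1}\le6\bar\nu$ in the second case. Together with data processing, this gives

$$
J\le2D_{\rm KL}(\mathbb P^i|\mathbb P^{i+1}),\qquad J\le4D_{\rm KL}(\mathbb P^{i+1}|\mathbb P^i)\le4\varepsilon. \tag{25}
$$

For $j\in\{i,i+1\}$, the function $a_j=\log(\nu/\nu_j)+F_j$ has mean zero and second moment at most $M$ under $\nu_j$. Pointwise,

$$
\Delta=a_i-a_{i+1}+\log\frac{\nu_i}{\nu_{i+1}}\le a_i-a_{i+1}+\frac{\nu_i}{\nu_{i+1}}-1.
$$

We integrate this against the positive measure

$$
\frac{\nu_i\nu_{i+1}}{\bar\nu}=\Big(1+\frac\xi3\Big)\nu_i=\Big(1-\frac{2\xi}3\Big)\nu_{i+1},
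$$

whose total mass is $1-2J/9\ge1-\varepsilon$. By the Cauchy-Schwarz inequality,

$$
(1-\varepsilon)\Delta\le\frac13\int a_i\xi\,\nu_i+\frac23\int a_{i+1}\xi\,\nu_{i+1}+\frac23J\le\sqrt{MJ}+\frac23J. \tag{26}
$$

**Part 2: The step size.** By (4) and (25), $\gamma_i(\Delta+\varepsilon)\ge\varepsilon+J/2$. Using (26) and $\varepsilon+J/2\ge\sqrt{2\varepsilon J}$, we obtain

$$
\frac{1-\varepsilon}{\gamma_i}\le\frac{\sqrt{MJ}+\frac23J+\varepsilon}{\varepsilon+J/2}\le\sqrt{\frac M{2\varepsilon}}+\frac43.
$$

Thus $\gamma_i\ge\underline\gamma$. Summing (5) then gives $F_I\le D/(I\underline\gamma)$.

**Part 3: Removing the initial error.** Define a sequence backwards by

$$
f_I=F_I,\qquad f_i=f_{i+1}+\varepsilon\,\frac{1-\gamma_i}{\gamma_i}.
$$

By (4), $f_i\le F_i$. Since $\gamma_i=\varepsilon/(f_i-f_{i+1}+\varepsilon)$, formulas (6) and (5) give

$$
c(f_i,f_{i+1})\le\gamma_if_{i+1}+(1-\gamma_i)\varepsilon\le D_i-D_{i+1}.
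$$

So $(f_i)$ is feasible in (7) with $\bar F=F_I+\varepsilon I/\underline\gamma$. Proposition 2 yields

$$
F_I\le\rho\Big(F_I+\frac{\varepsilon I}{\underline\gamma}\Big)+2(1-\rho)\frac DI.
$$

Solving for $F_I$, and using $\rho\le e^{-\zeta}$ and $\varepsilon I=\zeta D/I$, gives

$$
F_I\le\frac{2D}I+\frac D{I\underline\gamma}\,\frac\zeta{e^\zeta-1}.\qquad∎
$$
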